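\documentclass[fleqn]{amsart}
\usepackage{amssymb,amsmath,stmaryrd,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Qmu}{\ensuremath{Q\mu}}
\newcommand{\semk}[1]{\llbracket #1\rrbracket^{\calK}}
\newcommand{\pos}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Exact Values in the Quantitative $\mu$-Calculus]
{Exact Values in the Quantitative $\mu$-Calculus:\\
One Variable versus Two Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fischer and Kaiser proved that quantitative $\mu$-calculus formulae can be
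evaluated to any precision on initialised linear hybrid systems with rational
coefficients, and asked whether the exact value can be computed. We show that
the answer changes between one and two continuous variables. With one variable,
every finite value is rational and computable. With two clocks, one fixed
formula takes as its value every positive irrational number that is not a
Liouville number and can be approximated within $2^{-m}$ in time $2^{o(m)}$.
This includes $\pi$, $e$ and all positive irrational algebraic numbers.
It is undecidable whether the value of this formula on a two-clock system is
rational, and whether it equals $\sqrt2$. The proof builds an infinite family
of intervals which reproduces itself on smaller and smaller scales.
\end{abstract}

\maketitle

\section{Introduction}

A quantitative temporal logic assigns a number to a system, for instance the
largest safety margin that a controller can maintain against its environment.
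For the quantitative $\mu$-calculus \cite{FGK10}, Fischer and Kaiser
\cite{FK12} proved that this number can be approximated to any precision on
initialised linear hybrid systems. Their first open problem is whether it can
also be computed exactly. There are reasons to expect so. The coefficients of
the system are rational, and the logic can neither add nor multiply. The
related reachability-time games on timed automata can be solved exactly
\cite{JT07}.

We determine the number of variables at which exact model checking breaks
down. On systems with one variable, finite values are rational and can be
computed. On systems with two clocks, a single formula with one least fixed
point takes as its value every positive irrational number which is not a
Liouville number and can be approximated within $2^{-m}$ in time $2^{o(m)}$.
The time bound leaves little room for improvement, since every finite value,
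for any number of variables, can be approximated in time $2^{O(m)}$. Moreover,
with two clocks it is undecidable whether the value is rational and whether it
equals $\sqrt2$. No algorithm can therefore output the value in a notation
for which equality is decidable.

The closest results known to us concern weighted timed games. Their value
problem is undecidable \cite{BJM15}, even with two clocks \cite{GOVW25},
although values can be approximated in important cases \cite{BJM15,VO26}.
In those games the accumulated weight is a further continuous variable whose
rate changes without a reset, which is what initialisation forbids.
Irrational constants in guards are also known to cause undecidability
\cite{Mil00}, whereas our guards use only the constants $0$ and $1$.
The question of which numbers are values has been studied for stochastic
games too: absorbing games yield exactly the real algebraic numbers \cite{AC26}.

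Two obstacles have to be overcome. First, after a reset, two clocks store
only one real number. Second, the desired value $\alpha$ does not occur in the
system. It enters only through the demand that a payoff be at least $\alpha$,
so it provides one-sided tests and no equality test. We use these tests to
define sets of reals by unions, intersections and elementwise differences.
Je\.z \cite{Jez08} discovered that intersections can filter out the unwanted
elements of sums of sets of natural numbers, and Je\.z and Okhotin \cite{JO11}
simulated alternating machines in this way. We borrow both ideas. Their
constructions start from an exact unit, which we do not have. Instead we build
intervals with endpoints in $\bbZ\alpha+\bbZ$ on infinitely many scales. The
intervals of one scale run a machine which computes digits of $\alpha$, and
these digits control the production of the intervals of the next scale.
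This is in the spirit of the self-simulating constructions of
\cite{Gacs01,DRS12}. The intervals accumulate at $0$ without reaching it,
and they do reach it as soon as the demand on the payoff is lowered.

\textbf{Organisation.}
Section~\ref{sec_prelim} recalls the systems and the logic and states the
results. Section~\ref{sec_basic} treats one variable and the general time
bound. Section~\ref{sec_gram} introduces set grammars and translates them into
systems with two clocks. Section~\ref{sec_levels} defines the intervals, and
Section~\ref{sec_repro} gives a grammar which generates them.
Section~\ref{sec_halt} adds a halting test, and Section~\ref{sec_concl}
assembles the proofs. The main construction thus takes the following steps.
\[ \alpha \leadsto \text{ levels of intervals } \leadsto \text{ set grammar }
   \leadsto \text{ two-clock system with value } \alpha. \]

\section{Hybrid Systems and Their Values}\label{sec_prelim}

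We use the model of \cite{FK12}, always with rational coefficients.

\begin{defi}
A \emph{linear hybrid system} $\calK$ with variables $y_1,\ldots,y_M$ has
finitely many locations, one of them initial, and finitely many transitions.
A location $v$ has rates $\delta_i(v)\in\bbQ$ and predicate values
$P_j(v)\in\bbQ\cup\{\pm\infty\}$. A transition has a time interval
$I\subseteq[0,\infty)$, guard intervals $C_1,\ldots,C_M$ and a reset set $R$.
All finite endpoints are rational.

A state consists of a location $v$ and real values for the variables.
A transition leaving $v$ is enabled if $y_i\in C_i$ for all $i$. Taking it
means choosing $t\in I$, adding $\delta_i(v)t$ to each $y_i$, and then setting
the variables in $R$ to $0$. The system is \emph{initialised} if every
transition resets the variables whose rates differ at its two ends.
A \emph{clock} is a variable whose rate is $1$ everywhere.
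\end{defi}

By a \emph{two-clock system} we mean a system whose only variables are two
clocks, whose guards compare them with $0$ and $1$, and whose time intervals
are $[0,0]$ and $[0,\infty)$. Such a system is initialised. Note that it may
have transitions which take no time.

The formulae of the \emph{quantitative $\mu$-calculus} \Qmu{} are given by
\[ \phi ::= P_j \mid y_i \mid X \mid \neg\phi \mid \phi\land\phi \mid
   \phi\lor\phi \mid \Box\phi \mid \Diamond\phi \mid \mu X.\phi \mid \nu X.\phi, \]
with bound variables occurring positively. A formula denotes a function from
states to $\bbR\cup\{\pm\infty\}$. Negation changes the sign, $\land$ and
$\lor$ are minimum and maximum, $\Box$ and $\Diamond$ are the infimum and
supremum over all successors, and $\mu$ and $\nu$ are least and greatest fixed
points. For a closed formula, $\semk\phi$ is its value in the initial location
with all variables $0$.

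We use two results of \cite{FK12}. First, $\semk\phi$ is the value of a
determined \emph{model-checking game}, played on pairs of a subformula and a
state. Player~0 maximises and moves at $\lor$ and $\Diamond$, and Player~1
minimises and moves at $\land$ and $\Box$. A finite play pays $\pm\infty$,
$\pm P_j(v)$ or $\pm y_i$, and an infinite play pays $\pm\infty$ according to a
parity condition. Second, for initialised $\calK$ one can decide whether
$\semk\phi$ is $\infty$ or $-\infty$, and otherwise approximate it to any
given precision.

\begin{exa}\label{ex_psi}
Suppose that in each location one of the predicates $P_0,P_1,P_2$ is $\infty$
and the other two are $-\infty$. Then
\[ \psi = \mu X.\big((P_0\land\Diamond X)\lor(P_1\land\Box X)\lor
   (P_2\land(y_1\lor y_2))\big) \]
describes the following game. Player~$i$ moves in the locations marked by $P_i$,
for $i=0,1$. A location marked by $P_2$ ends the play with payoff
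$\max(y_1,y_2)$. If Player~0 cannot move, or if the play is infinite, the
payoff is $-\infty$.
\end{exa}

\begin{defi}
An irrational number $\alpha$ is \emph{admissible} if
\begin{enumerate}[(1)]
\item it is not a Liouville number, that is, for some integer $\kappa\ge2$ we
have $|\alpha-p/q|\ge q^{-\kappa}$ for all integers $p$ and $q\ge2$, and
\item some algorithm computes from $m$ a rational within $2^{-m}$ of $\alpha$
in time $2^{o(m)}$.
\end{enumerate}
\end{defi}

Irrational algebraic numbers, $e$ and $\pi$ can be approximated in time
polynomial in $m$. They satisfy (1) by Liouville's inequality, by the continued
fraction of $e$, and by Mahler's theorem \cite{Mah53}, respectively.
So they are admissible. Our results are the following.

\begin{thm}\label{thm_one}
For an initialised linear hybrid system $\calK$ with one variable and a closed
\Qmu-formula $\phi$, the value $\semk\phi$ lies in $\bbQ\cup\{\pm\infty\}$ and
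can be computed from $\calK$ and $\phi$.
\end{thm}

\begin{thm}\label{thm_main}
Let $\alpha>0$ be admissible and let $\psi$ be the formula of
Example~\ref{ex_psi}.
\begin{enumerate}[\rm(1)]
\item There is a two-clock system $\calK$ with $\semk\psi=\alpha$.
\item From a Turing machine one can compute a two-clock system $\calK$ such
that $\semk\psi=\alpha$ if the machine does not halt, and $\semk\psi$ is a
rational number greater than $\alpha$ if it does.
\end{enumerate}
Hence it is undecidable for two-clock systems whether $\semk\psi$ is rational,
and whether $\semk\psi=\alpha$.
\end{thm}

Negative admissible numbers are obtained with $\neg\psi$.

\section{Basic Properties of Values}\label{sec_basic}

In a reachable state of an initialised system we have
$y_i=\delta_i(v)\tau_i$, where $\tau_i$ is the time since $y_i$ was last reset,
or since the start. As in \cite{FK12}, we may therefore play the model-checking
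game with the clocks $\tau_i$. After a change of the time unit, all finite
endpoints of guards and time intervals are integers. Each payoff is then a
constant or has the form $a\tau_i$, with $a$ from a finite set $E$ of non-zero
rationals.

\begin{proof}[Proof of Theorem~\ref{thm_one}]
Compute an integer $Q>0$ such that $\frac1Q\bbZ$ contains all finite constant
payoffs, all $a\in E$, and all numbers $aa'/(a'-a)$ for distinct $a,a'\in E$.
If $c\notin\frac1Q\bbZ$, then $0$ and the numbers $c/a$, for $a\in E$, are
pairwise distinct modulo $1$.

Let $c<c'$ lie in the same component of $\bbR\setminus\frac1Q\bbZ$. By
continuity, the numbers $c/a$ have the same integer parts and the same order
of fractional parts as the numbers $c'/a$. So there is an increasing bijection
$h:\bbR\to\bbR$ with
\[ h(0)=0,\qquad h(x+1)=h(x)+1,\qquad h(c/a)=c'/a\quad(a\in E). \]
This map preserves all comparisons of $\tau$ and of $\tau'-\tau$ with integers.
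Applying it to the only clock is thus an automorphism of the game graph.
A play pays at least $c$ if and only if its image pays at least $c'$.
Hence Player~0 can guarantee $c$ if and only if she can guarantee $c'$, and
the value does not lie strictly between them.

It follows that a finite value belongs to $\frac1Q\bbZ$. An approximation with
error less than $\frac1{2Q}$ determines it.
\end{proof}

The next statement is a standard consequence of the region construction.
It explains the time bound in the definition of admissible numbers.

\begin{prop}\label{prop_time}
Fix an initialised system $\calK$, with any number of variables, and a formula
$\phi$ with finite value. Then $\semk\phi$ can be approximated within $2^{-m}$
in time $2^{O(m)}$.
\end{prop}

\begin{proof}
Let $c$ be a multiple of $2^{-m}$ in a fixed bounded interval around the value.
The condition that a payoff is at least $c$ is a clock constraint. Measure the
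time intervals with one more clock, and rescale time so that all constants are
integers of size $O(2^m)$. Region equivalence \cite{AD94} turns the question
whether Player~0 can guarantee $c$ into a parity game of size $2^{O(m)}$.
The number of priorities is fixed, so this game can be solved in time
$2^{O(m)}$. Binary search on $c$ gives the approximation.
\end{proof}

\section{Set Grammars}\label{sec_gram}

We now describe a way of defining sets of reals which needs only two clocks.

\begin{defi}
A \emph{set grammar} has finitely many nonterminals, a start symbol $S$, and
finitely many rules of the forms below. A \emph{derivation} is a finite tree
whose nodes are pairs $(X,x)$ of a nonterminal and a real \emph{label}. At each
node $(X,x)$ a rule is applied, and the children are as follows.
\[ \begin{array}{l@{\qquad}l}
X\to\top & \text{no children}\\
X\to Y & (Y,x)\\
X\to Y-1 & (Y,x+1)\\
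X\to -Y & (Y,-x)\\
X\to Y\cap Z & (Y,x)\text{ and }(Z,x)\\
X\to Y-Z & (Y,x+z)\text{ and }(Z,z),\text{ for some }z\in\bbR
\end{array} \]
The \emph{value of a derivation} is the least label of a leaf. The \emph{value
of the grammar} is the supremum of the values of the derivations of $(S,0)$
with all labels in $[-4,4)$.
\end{defi}

Let $X^c$ be the set of all $x$ such that $(X,x)$ has a derivation of value at
least $c$, with no bound on the labels. These are the least sets which are
\emph{closed under the rules}, where $\to$ is read as $\supseteq$, the symbol
$\top$ as $[c,\infty)$, and arithmetic elementwise. We write $Y+Z$ for
$Y-(-Z)$. Compound right-hand sides abbreviate several rules with auxiliary
nonterminals.

\begin{exa}
For the rules $U\to\top$ and $S\to U+U-1$ we get $S^c=[2c-1,\infty)$.
This set contains $0$ exactly when $c\le\frac12$, and the grammar has value
$\frac12$.
\end{exa}

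\begin{lem}\label{lem_clocks}
From a set grammar with value $\beta>0$ and an integer $n\ge0$ one can compute
a two-clock system $\calK$ with $\semk\psi=n+\beta$.
\end{lem}

\begin{proof}
We describe the game of Example~\ref{ex_psi}. Player~0 lets time pass by
transitions with interval $[0,\infty)$ and without guards or resets. All other
transitions have interval $[0,0]$. Their guards check her delays, and she
cannot move if a check fails.

A node $(X,x)$ is represented by a state in which one clock $y$ holds the
fractional part $u$ of $x$ and the other clock $y'$ is $0$. The location stores
$X$, the integer $m=\floor x\in\{-4,\ldots,3\}$, and which clock is $y$. The
play starts at $(S,0)$. Player~0 chooses a rule for $X$, and the play moves to
a child as follows. Choices which would give a child an integer part out of
range are not offered to her.
\begin{itemize}
\item For $X\to Y$ and $X\to Y-1$ only the location changes. The same holds
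for $X\to Y\cap Z$, where Player~1 chooses the child.
\item For $X\to-Y$ with $u=0$, the integer $m$ becomes $-m$. If $u>0$, Player~0
waits until $y=1$ and resets $y$. Then $y'=1-u$ and $-x=(-m-1)+y'$, so the
clocks exchange their roles.
\item For $X\to Y-Z$, Player~0 chooses an integer $m'$ and waits for a total
time $t\in[0,1)$. If $y$ reaches $1$, she resets it at that moment. Let $b=1$
in this case and $b=0$ otherwise. The guard $y<1\land y'<1$ is checked at the
end. For $z=m'+t$ we now have
\[ x+z=(m+m'+b)+y \quad\text{and}\quad z=m'+y'. \]
Player~1 either resets $y'$ and moves to $(Y,x+z)$, or resets $y$ and moves to
$(Z,z)$.
\item The rule $X\to\top$ is offered only if $m\ge0$. Player~0 waits $m+n$
times for one unit, each time checking $y'=1$ and resetting $y'$. The play then
ends with payoff $\max(y,y')=n+x$.
\end{itemize}
Player~1 never has more than two moves. By K\"onig's lemma, a strategy of
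Player~0 which guarantees more than $-\infty$ has a finite tree of plays. Such
strategies correspond to the derivations of $(S,0)$ with labels in $[-4,4)$ and
non-negative value, and a strategy guarantees $n$ plus the value of its
derivation. Since $\beta>0$, the claim follows.
\end{proof}

From now on we fix an admissible number $\alpha\in(0,1)$. We call $x$
\emph{derivable} from $X$ if $(X,x)$ has a derivation of value at least $\alpha$
with all labels in $[-3,3]$. In this case $x\in X^\alpha$.

\begin{lem}\label{lem_shift}
If $0\notin S^\alpha$ and numbers arbitrarily close to $0$ are derivable from
$S$, then the grammar has value $\alpha$.
\end{lem}

\begin{proof}
The first assumption shows that the value is at most $\alpha$. For the
converse, the root label of a derivation can be shifted by any $\delta$ while
changing every label by at most $|\delta|$. Indeed, pass the shift to both
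children at an intersection, to the first child at a difference, and to the
only child at the other rules, reversing its sign at $X\to-Y$. If $x$ is
derivable from $S$ and $|x|<1$, the shift $-x$ gives a derivation of $(S,0)$
with labels in $(-4,4)$ and value at least $\alpha-|x|$.
\end{proof}

\section{Levels and Generators}\label{sec_levels}

In this section we define the intervals that our grammar will generate.
With $\kappa$ as in the definition of admissibility, put
\[ K=2\kappa,\qquad w=K+1,\qquad A=14w. \]

\subsection{Counter Machines}

We use alternating machines whose counters range over $\{0,\ldots,N-1\}$,
where $N\ge2$ is part of the input. A state is accepting, or branches
existentially or universally into two states, or executes one instruction.
An instruction increments a counter, decrements it, checks that it is $0$, or
checks that it is $N-1$. The machine blocks if this is impossible. Other tests
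are obtained by guessing; for example, a decrement followed by an increment
checks that a counter is not $0$. Acceptance requires an accepting state with
all counters $0$.

\begin{lem}\label{lem_machine}
There is a number $d_0>2w$, depending only on $w$, with the following property.
Let $R(N,k_1,\ldots,k_w)$, for $0\le k_h<N$, be decidable from binary input in
time $O(N)$. Then some machine with $d_0$ counters, started with
$k_1,\ldots,k_w,0,\ldots,0$, has only finite computations and accepts exactly
if $R(N,k_1,\ldots,k_w)$ holds. It can be computed from an algorithm for $R$
and its time bound.
\end{lem}

\begin{proof}
This is the simulation of time by alternating space from \cite{CKS81}.
Decide $R$ by a one-tape Turing machine in time $CN^2$. To verify the content
of a cell at time $t>0$, including the state if the head is there, guess the
contents of the three neighbouring cells at time $t-1$. Check that they imply
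the claimed content, and verify each of them universally. A time or a position
occupies two counters and a bounded part of the control. The contents at time
$0$ are computed from the arguments by repeated halving, with a number of
auxiliary counters that depends only on $w$. All counters are emptied before
accepting. The constant $C$ and the Turing machine affect only the control.
\end{proof}

We put $d=d_0+1$ and $H=3d$. These constants are now fixed, so the predicates
$R$ that we use later may depend on them.

\subsection{Levels}

Let $N_1$ be a large integer and $D_0=1$. For each \emph{level} $s\ge1$ define
\[ N_{s+1}=N_s^K,\qquad \Lambda_s=N_s^{2H+1},\qquad
   \sigma_s=\frac1{2H\Lambda_s^HD_{s-1}},\qquad \epsilon_s=\frac{2Ad}{D_s}, \]
where $D_s$ is the least denominator of a continued fraction convergent of
$\alpha$ which exceeds $2AdH/\sigma_s$. In particular
\begin{equation}\label{eq_small}
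H\epsilon_s<\sigma_s \quad\text{and}\quad D_s\ge AD_{s-1}.
\end{equation}
A convergent $p/q$ followed by one with denominator $q'$ satisfies
$|\alpha-p/q|<1/(qq')$. By admissibility, $q'<\max(q,2)^\kappa$. So the least
denominator above a number $x\ge2$ is at most $x^\kappa$. For $N_1\ge4AdH^2$
this gives $D_s\le(N_s^{3H^2}D_{s-1})^\kappa$. Since $K=2\kappa$, induction
yields the first of the inequalities
\begin{equation}\label{eq_size}
D_s\le N_s^{6\kappa H^2} \quad\text{and}\quad \log_2(AD_{s+1})<N_s.
\end{equation}
We fix $N_1$ so large that the second one also holds for all $s$. When the level
is clear we write $N$ and $D$ for $N_s$ and $D_s$.

A \emph{vector of level $s$} is a formal integer combination $f$ of symbols
$e_{i,k}$, with $1\le i\le d$ and $0\le k<N_s$. We think of $e_{i,k}$ as a token
at position $k$ on \emph{track} $i$. The norm $\|f\|$ is the sum of the absolute
values of the coefficients. Number the symbols by $t=(i-1)N_s+k+1$, and map
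vectors linearly to rational numbers by
\[ \pos{e_{i,k}}=\sigma_s\sum_{j=0}^{H-1}t^j\Lambda_s^j. \]
Thus $\sigma_s\le\pos{e_{i,k}}\le\sigma_s\Lambda_s^H$. A real $x$ is \emph{near}
a vector $f$ of level $s$ if $|x-\pos f|\le\epsilon_s$. The next lemma turns
equations between reals into equations between vectors.

\begin{lem}\label{lem_sep}
Let $x_1,\ldots,x_n$ be near non-zero vectors $f_1,\ldots,f_n$ of arbitrary
levels, with $\sum_i\|f_i\|\le H$. Let $s$ be the least of these levels, and
call the terms of level $s$ \emph{leading}. Then $\sum_i|x_i|\le1/D_{s-1}$.
If $\sum_ix_i=0$, then the vectors of the leading terms add up to $0$.
\end{lem}

\begin{proof}
If $f_i$ has level $s'$, then
\[ |x_i|\le\|f_i\|\sigma_{s'}\Lambda_{s'}^H+\epsilon_{s'}
   \le\frac{\|f_i\|}{HD_{s'-1}}. \]
This proves the first claim, and shows that $|x_i|\le1/D_s\le\epsilon_s$ for
every term that is not leading. Let $f$ be the sum of the leading vectors.
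If $\sum_ix_i=0$, then $|\pos f|\le n\epsilon_s\le H\epsilon_s<\sigma_s$.
As $\pos f/\sigma_s$ is an integer, $\pos f=0$.

Write $c_t$ for the coefficients of $f$ and $m_j=\sum_tc_tt^j$. We have
$\sum_{j<H}m_j\Lambda_s^j=0$ and $|m_j|\le H(dN_s)^{H-1}<\Lambda_s$, so
$m_j=0$ for all $j<H$. At most $H$ of the $c_t$ are non-zero, and Vandermonde
matrices are invertible. Hence $f=0$.
\end{proof}

In particular, a real number is near at most one non-zero vector of norm at
most $d$, counting all levels together.

\subsection{Generators}

Let $\Gamma=\bbZ\alpha+\bbZ$, and define the \emph{degree} of an element by
$\deg(n\alpha-m)=n$. A grammar can use an element of positive degree as a lower
bound, because $[n\alpha-m,\infty)$ is a shifted sum of $n$ copies of
$[\alpha,\infty)$. Upper bounds have negative degree. We need elements of
$\Gamma$ close to any given point, but not too many of them.

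\begin{lem}\label{lem_dense}
Let $D=D_s$ and $u\in\bbR$. Among the $y\in\Gamma$ whose degree lies in a given
block of $D$ consecutive integers, at least one satisfies $|y-u|\le2/D$, and at
most $2A+2$ satisfy $|y-u|\le A/D$.
\end{lem}

\begin{proof}
Let $p/D$ be the convergent, so $|\alpha-p/D|<1/D^2$, and let the block start
at $n_0$. For $0\le i<D$, the number $(n_0+i)\alpha-m$ differs by less than
$1/D$ from $n_0\alpha+(ip-mD)/D$. Since $p$ and $D$ are coprime, the map
$(i,m)\mapsto ip-mD$ is a bijection onto $\bbZ$. Both claims follow.
\end{proof}

Call $y\in\Gamma$ an \emph{approximant} of a rational $u$ at level $s$ if
\[ 3D\le\deg y\le AD \quad\text{and}\quad |y-u|\le A/D. \]
By Lemma~\ref{lem_dense}, $u$ has at least one and at most $B=A(2A+2)$
approximants. It is essential that $B$ does not depend on the level. List them
in increasing order as $y_1(u),\ldots,y_B(u)$, repeating the last one if
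necessary. By the same lemma there is a $\rho(u)\in\Gamma$ with
\[ 3D\le\deg(-\rho(u))<4D \quad\text{and}\quad
   \frac{A+8}D\le\rho(u)-u\le\frac{A+12}D. \]
Here and below we take the least element whenever the lemma offers a choice.
For $1\le v\le B$ put
\[ J_v(u)=[\,y_v(u),\rho(u)\,]. \]
These intervals have length at least $8/D$ and lie within $2A/D$ of $u$. One of
them contains $[u-4/D,u+4/D]$, because some approximant of $u$ is within $2/D$
of $u-6/D$.

\begin{lem}\label{lem_split}
Let $u_1,\ldots,u_w$ be rational, and let $x\in\Gamma$ be within $6/D$ of their
sum, with $4wD\le\deg x\le AD$. Then $x=y_{v_1}(u_1)+\dots+y_{v_w}(u_w)$ for
some $v_1,\ldots,v_w$.
\end{lem}

\begin{proof}
For $h<w$ choose an element within $2/D$ of $u_h$ with degree in $[3D,4D)$.
Subtracting these from $x$ leaves an element within $(2w+4)/D\le A/D$ of $u_w$,
with degree between $4D$ and $AD$.
\end{proof}

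\begin{defi}
A \emph{shape} $g$ specifies, at every level, vectors $g(k)$ for certain indices
$0\le k<N$. The shapes are the following ones and their negatives.
\begin{itemize}
\item \emph{Tokens}: $g(k)=e_{i,k}$ for all $k$, where $i$ is a fixed track.
\item \emph{Zero blocks}: $g(0)=\sum_{i\in I}e_{i,0}$, where $I$ is a fixed set
of more than $w$ tracks.
\item \emph{Moves}: $g(k)=e_{i',k+\Delta}-t\,e_{i,k}$, for fixed $i\ne i'$,
$t\in\{1,2\}$ and $\Delta\in\{-1,0,1\}$. The index ranges over all $k$ for which
this is defined. For $\Delta=0$ there are two further shapes, with the single
index $k=0$ and the single index $k=N-1$.
\end{itemize}
The intervals $J_v(\pos{g(k)})$, formed at the level of $g(k)$, are the
\emph{generators} of that level.
\end{defi}

There are finitely many shapes, and all their vectors are non-zero and have
norm at most $d$.

Finally, call a function of $N_s$ and further arguments \emph{cheap} if it is
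computable from binary input in time $O(N_s)$. Elements of $\Gamma$ are
represented by their two integer coefficients. By \eqref{eq_size}, the
parameters of the levels up to $s+1$ and the endpoints of their generators
have $O(\log N_s)$ bits. By condition (1) of admissibility, $\alpha$ can be
compared with any fraction of this size using an approximation with
$O(\log N_s)$ bits. By condition (2), this approximation is available in time
$O(N_s)$. From it the convergents can be found in time polynomial in
$\log N_s$. So can the elements in Lemma~\ref{lem_dense}, by inverting $p$
modulo $D$. In particular, the endpoints of the generators of levels $s$ and
$s+1$ are cheap functions of $N_s$ and the index.

\section{Reproducing the Generators}\label{sec_repro}

We now build a grammar with a nonterminal $G_{g,v}$ for every shape $g$ and
every $v\le B$. Its intended meaning is the set
\[ G_{g,v}^*=\bigcup J_v(\pos{g(k)}), \]
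where the union is over all levels and all indices. The rules for the $G_{g,v}$
come last. For the other nonterminals $X$, let $X^*$ be the least sets closed
under their rules when each $G_{g,v}$ is read as $G_{g,v}^*$ and $\top$ as
$[\alpha,\infty)$. Level $s$ is \emph{complete} if every point of every
generator of level $s$ is derivable from the corresponding $G_{g,v}$.

Each step of the construction has two parts: the sets $X^*$ contain nothing
unwanted, and the wanted numbers are derivable at every complete level. In the
second part, the summands of each compound rule will be near vectors of total
norm at most $H$. By Lemma~\ref{lem_sep}, the auxiliary labels then lie in
$[-1,1]$.

We begin with the rules $G_g\to G_{g,v}$ for all $g$ and $v$. If level $s$ is
complete, all numbers within $4/D$ of $\pos{g(k)}$ at this level are derivable
from $G_g$. We write $T_i$ for $G_g$ when $g$ is the token shape on track $i$.

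\subsection{Masks}

An \emph{address} on a list $I=(i_1,\ldots,i_n)$ of distinct tracks is a vector
$e_{i_1,k_1}+\dots+e_{i_n,k_n}$. It encodes the tuple $(k_1,\ldots,k_n)$.

\begin{lem}\label{lem_mask}
Let $I$ be a list of $w$ tracks and $R$ a cheap predicate on the addresses on
$I$. One can add finitely many nonterminals with their rules, among them a
\emph{mask} $M$ for $R$, such that:
\begin{enumerate}[\rm(a)]
\item every element of $M^*$ is near an address on $I$ which satisfies $R$;
\item if level $s$ is complete and $f$ is such an address of level $s$, then all
numbers within $4/D$ of $\pos f$ are derivable from $M$.
\end{enumerate}
\end{lem}

\begin{proof}
Take the machine of Lemma~\ref{lem_machine}. Extend its control by an injective
assignment of tracks to counters, such that initially the arguments are on $I$.
Every instruction transfers its counter to the one unused track, and branching
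leaves the assignment unchanged. A configuration now consists of a state $q$
and an address on a list $I(q)$ of $d_0$ tracks.

Introduce a nonterminal $X_q$ for every state. If $q$ is accepting, add
$X_q\to G_g$, where $g$ is the zero block on $I(q)$. If $q$ branches into $q'$
and $q''$, add $X_q\to X_{q'}$ and $X_q\to X_{q''}$ in the existential case, and
$X_q\to X_{q'}\cap X_{q''}$ in the universal case. If an instruction leads from
$q$ to $q'$, the possible differences between the addresses before and after it
form a move $g$ with $t=1$. Add
\begin{equation}\label{eq_transfer}
X_q\to(X_{q'}+G_g)\cap\sum_{i\in I(q)}T_i.
\end{equation}
Finally let $q_0$ be the initial state and $g$ the negative of the zero block
on $I(q_0)\setminus I$. Add
\begin{equation}\label{eq_mask}
M\to(X_{q_0}+G_g)\cap\sum_{i\in I}T_i.
\end{equation}

For (a) we show that the rules preserve the following property: every element of
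$X_q^*$ is near an address $f$ such that the machine accepts from $(q,f)$.
This is clear for accepting and existential states. For universal states it
holds because a number is near only one address.

For \eqref{eq_transfer}, suppose that $x+z=\sum_{i\in I(q)}p_i$, where $x$ is
near an address $f'$ accepted from $q'$, $z\in G_g^*$ and $p_i\in T_i^*$.
The total norm is at most $H$, so the leading terms cancel by
Lemma~\ref{lem_sep}. On the track in $I(q')\setminus I(q)$ only $x$ and $z$ have
tokens. Hence both are leading or neither is. The $p_i$ cannot cancel among
themselves, so both are leading. Their vectors together have coefficient sum $1$
on every track of $I(q)$, so all $p_i$ are leading too. Thus $f'+g(k)=f$ for an
index $k$ and an address $f$ on $I(q)$, all of one level. This equation says that
the instruction leads from $(q,f)$ to $(q',f')$. Moreover $\sum_ip_i$ is within
$d\cdot2A/D=\epsilon_s$ of $\pos f$, so errors do not accumulate. The same
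argument applies to \eqref{eq_mask}, using any track in $I(q_0)\setminus I$.
It shows that an element of $M^*$ is near the address of an accepted input.

For (b), induction on accepting computation trees shows that $\pos f+\delta$ is
derivable from $X_q$ whenever $(q,f)$ is accepted at level $s$ and
$|\delta|\le4/D$. In \eqref{eq_transfer} take $x=\pos{f'}+\delta$ and
$z=\pos{g(k)}$, add $\delta$ to one token, and use the exact positions of the
other tokens. Rule \eqref{eq_mask} is treated in the same way.
\end{proof}

\subsection{Prescribing Endpoints}

The generators of level $s+1$ have endpoints of much larger degree than those of
level $s$. We reach such degrees by repeated doubling. Each intermediate number
is kept near an address, from which a mask can tell what to add next.

Fix two disjoint lists $I_0,I_1$ of $w$ tracks. For $0\le k<N^K$ and $0\le j<N$,
let $a(k,j)$ be the address on $I_{j\bmod2}$ which encodes the $K$ digits of $k$
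in base $N$, followed by $j$.

\begin{lem}\label{lem_interval}
For every level $s$ let $\Omega_s\subseteq\{0,\ldots,N_s^K-1\}$, and for
$k\in\Omega_s$ let $l_s(k)\le r_s(k)$ be elements of $\Gamma$. Assume that
\begin{itemize}
\item membership in $\Omega_s$ and the functions $l_s,r_s$ are cheap,
\item $l_s(k)$ and $r_s(k)$ are within $2/D_s$ of $\pos{a(k,0)}$, and
\item the degrees of $l_s(k)$ and $-r_s(k)$ lie in $[D_{s+1},AD_{s+1}]$.
\end{itemize}
One can add finitely many nonterminals with their rules, among them $Y$, such
that:
\begin{enumerate}[\rm(a)]
\item every element of $Y^*$ lies in one of the intervals $[l_s(k),r_s(k)]$;
\item if level $s$ is complete and $k\in\Omega_s$, then all points of
$[l_s(k),r_s(k)]$ are derivable from $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
We first impose the lower bounds. Fix $s$ and $k\in\Omega_s$, and put
$u_j=\pos{a(k,j)}$ and $x_0=l_s(k)$. As long as $\deg x_j>AD$, use
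Lemma~\ref{lem_dense} to choose $x_{j+1}\in\Gamma$ with
\[ |x_{j+1}-u_{j+1}|\le2/D \quad\text{and}\quad
   4wD\le\deg(x_j-2x_{j+1})<(4w+2)D. \]
The second condition confines $\deg x_{j+1}$ to a block of $D$ consecutive
integers, as the lemma requires. Since $A=14w$, it implies
$4wD\le\deg x_{j+1}\le\frac12\deg x_j$. By \eqref{eq_small} and
\eqref{eq_size}, the process stops at an index $L<N$ with
$4wD\le\deg x_L\le AD$.

The address $a(k,L)$ is a sum of $w$ tokens. For $j<L$, the vector
$a(k,j)-2a(k,j+1)$ is a sum of $w$ moves with $t=2$. Their shapes
$g_1,\ldots,g_w$ depend only on the parity of $j$; the last one has $\Delta=-1$
and the others have $\Delta=0$. Lemma~\ref{lem_split} writes $x_L$ as a sum of
approximants of these tokens, and $x_j-2x_{j+1}$ as a sum of approximants of
these moves. Let $\bar v(k,j)\in\{1,\ldots,B\}^w$ be the tuple it provides,
for $0\le j\le L$. There are $O(\log N)$ steps, so $L$ and $\bar v(k,j)$ are
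cheap.

For $b\in\{0,1\}$ and a tuple $\bar v$, consider the addresses $a(k,j)$ with
$k\in\Omega_s$, $j\le L$, $j\equiv b\pmod2$ and $\bar v(k,j)=\bar v$.
Let $M^{=}_{b,\bar v}$ be a mask for those with $j=L$, and $M^{<}_{b,\bar v}$ a
mask for those with $j<L$. Let $g'_1,\ldots,g'_w$ be the token shapes on $I_b$,
and $g_1,\ldots,g_w$ the moves for parity $b$. Add the finitely many rules
\begin{align}
Z_b&\to(G_{g'_1,v_1}+\dots+G_{g'_w,v_w})\cap M^{=}_{b,\bar v},\label{eq_start}\\
Z_b&\to(Z_{1-b}+Z_{1-b}+G_{g_1,v_1}+\dots+G_{g_w,v_w})\cap M^{<}_{b,\bar v}.
\label{eq_step}
\end{align}

We claim that every element of $Z_b^*$ is near some $a(k,j)$ on $I_b$ with
$k\in\Omega_s$ and $j\le L$, and is at least the corresponding $x_j$. For
\eqref{eq_step}, suppose that
\[ z+z'+p_1+\dots+p_w=x, \]
where $z,z'$ satisfy the claim for $1-b$, where $p_h\in G_{g_h,v_h}^*$, and where
$x$ is near an address $a(k,j)$ allowed by the mask. The total norm is
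$6w\le H$, so Lemma~\ref{lem_sep} applies. On the $h$-th track of $I_b$ only
$p_h$ and $x$ have tokens, so both are leading or neither is. On the $h$-th track
of $I_{1-b}$ only $z$, $z'$ and $p_h$ have tokens, with coefficients $1$, $1$
and $-2$. So all three are leading or none is. It follows that all terms have the
same level. The tracks of $I_b$ now force the $p_h$ to belong to the moves that
add up to $a(k,j)-2a(k,j+1)$. The tracks of $I_{1-b}$ then force both $z$ and
$z'$ to be near $a(k,j+1)$. The mask ensures $\bar v=\bar v(k,j)$, and therefore
\[ x\ge2x_{j+1}+(x_j-2x_{j+1})=x_j. \]
For \eqref{eq_start} the argument on the tracks of $I_b$ alone shows that the
summands belong to the tokens of $a(k,L)$, so their sum is at least $x_L$.
This proves the claim.

Suppose now that level $s$ is complete. We show by downward induction on $j$
that all points of $[x_j,u_j+4/D]$ are derivable from $Z_{j\bmod2}$. Take the
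generators specified by $\bar v(k,j)$ and, if $j<L$, two copies of
$[x_{j+1},u_{j+1}+4/D]$. Their sum is an interval with left endpoint $x_j$ and
right endpoint at least $u_j+4/D$. Since $x_j\ge u_j-2/D$, all points of
$[x_j,u_j+4/D]$ are also derivable from the mask. So \eqref{eq_start} or
\eqref{eq_step} applies.

For the upper bounds, repeat the construction with $x_0=-r_s(k)$, with the
vectors $-a(k,j)$, with the negatives of all shapes, and with $-M$ in place of
each mask $M$. Call the resulting nonterminals $\tilde Z_0,\tilde Z_1$. Let
$M_0$ be a mask for the addresses $a(k,0)$ with $k\in\Omega_s$, and add
\[ Y\to Z_0\cap(-\tilde Z_0)\cap M_0. \]
A number is near only one address, so the three conditions refer to the same
level and the same $k$, with $j=0$. This gives (a). For (b), the intersection of
$[l_s(k),u_0+4/D]$ and $[u_0-4/D,r_s(k)]$ is $[l_s(k),r_s(k)]$.
\end{proof}

\subsection{Passing to the Next Level}

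It remains to remove the addresses. We obtain each generator of level $s+1$ as
the difference of two intervals near the same address of level $s$. Differences
between distinct addresses are filtered out by doing this twice, on disjoint
tracks, and intersecting the results.

\begin{prop}\label{prop_gen}
The grammar can be completed so that every level is complete and
$X^\alpha\subseteq X^*$ for all nonterminals $X$.
\end{prop}

\begin{proof}
\emph{The first level.} There are finitely many generators of level $1$. Add
\[ U_1\to\top \quad\text{and}\quad
   U_{n+1}\to U_n+U_1-(\floor{(n+1)\alpha}-\floor{n\alpha})
   \qquad(1\le n<AD_1). \]
The integer subtracted is $0$ or $1$. Writing $\{x\}$ for the fractional part,
we have $U_n^*=[\{n\alpha\},\infty)$. All points of $[\{n\alpha\},2]$ are
derivable from $U_n$: in the rule for $U_{n+1}$, take $\{n\alpha\}$ as the first
summand. A generator $[l,r]$ of level $1$ lies in $(-1,1)$. So
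$l=\{n\alpha\}-b$ and $-r=\{n'\alpha\}-b'$ with $1\le n,n'\le AD_1$ and
$b,b'\in\{0,1\}$. For the corresponding $g$ and $v$ add
\[ G_{g,v}\to(U_n-b)\cap-(U_{n'}-b'). \]
The right-hand side denotes exactly $[l,r]$, and level $1$ is complete.

\emph{The other levels.} Fix $g$ and $v$. Let $\Omega_s$ be the set of indices of
$g$ at level $s+1$. These are smaller than $N_{s+1}=N_s^K$. For $k\in\Omega_s$,
let $[l,r]$ be the generator $J_v(\pos{g(k)})$ of level $s+1$. Put $D'=D_{s+1}$,
and let $u=\pos{a(k,0)}$ at level $s$. By Lemma~\ref{lem_dense} choose
$l_2,r_2\in\Gamma$ with
\[ u-4/D'\le l_2\le u\le r_2\le u+4/D' \]
such that $l_2$ and $-r_2$ have degrees in $[D',2D')$. Put $l_1=l+r_2$ and
$r_1=r+l_2$. Since $r-l\ge8/D'\ge r_2-l_2$, we have $l_1\le r_1$, and
\begin{equation}\label{eq_diff}
[l_1,r_1]-[l_2,r_2]=[l_1-r_2,\,r_1-l_2]=[l,r].
\end{equation}
The degrees of $l$ and $-r$ lie in $[3D',AD']$, so those of $l_1$ and $-r_1$ lie
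in $[D',AD']$. By Lemma~\ref{lem_sep}, $|l|,|r|\le1/D_s$. As $4/D'\le1/D_s$, all
four endpoints are within $2/D_s$ of $u$. They are cheap as well.

Lemma~\ref{lem_interval} therefore provides nonterminals $Y_1$ and $Y_2$ for the
intervals $[l_1,r_1]$ and $[l_2,r_2]$, for all levels at once. Repeat the
construction with $I_0$ and $I_1$ exchanged to obtain $Y'_1$ and $Y'_2$, and add
\begin{equation}\label{eq_close}
G_{g,v}\to(Y_1-Y_2)\cap(Y'_1-Y'_2).
\end{equation}
If level $s$ is complete, then so is level $s+1$, by
Lemma~\ref{lem_interval}(b) and \eqref{eq_diff}. Hence all levels are complete.

It remains to check that the sets $X^*$ are closed under \eqref{eq_close}. Let
$z=x_1-x_2=x'_1-x'_2$, with $x_i\in Y_i^*$ and $x'_i\in(Y'_i)^*$. The numbers
$x_1,x_2$ are near addresses on $I_0$, and $x'_1,x'_2$ are near addresses on
$I_1$. Apply Lemma~\ref{lem_sep} to these four terms. By symmetry we may assume
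that $x_1$ or $x_2$ is leading. Then both are, and they are near the same
address $a(k,0)$. By Lemma~\ref{lem_interval}(a) and \eqref{eq_diff}, $z$ lies in
$J_v(\pos{g(k)})$ at the next level, so $z\in G_{g,v}^*$.

Thus the sets $X^*$ are closed under all rules, and they contain the least such
sets $X^\alpha$. The grammar is finite, since we added finitely many rules for
each pair $(g,v)$ and introduced no further shapes.
\end{proof}

\begin{prop}\label{prop_value}
With start symbol $T_1$, this grammar has value $\alpha$, and
$0\notin T_1^\alpha$.
\end{prop}

\begin{proof}
Every element of $T_1^\alpha$ is near a token of some level $s$, so it is at
least $\sigma_s-\epsilon_s>0$. On the other hand, $\pos{e_{1,0}}$ is derivable
from $T_1$ at every level $s$, and it is at most $1/D_{s-1}$, which tends to $0$.
Lemma~\ref{lem_shift} applies.
\end{proof}

\section{Rational Values and Halting}\label{sec_halt}

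The value in Proposition~\ref{prop_value} is approached by derivations which use
more and more levels. If finitely many levels suffice, the value is rational.

\begin{prop}\label{prop_halt}
From a Turing machine one can compute a set grammar whose value is $\alpha$ if
the machine does not halt, and a rational number greater than $\alpha$ if it
does.
\end{prop}

\begin{proof}
Start from the grammar of Proposition~\ref{prop_gen}, which does not depend on
the machine. Let $R$ hold for an address of level $s$ if $s$ is the least level
such that the machine halts within $\log_2N_s$ steps. This predicate is cheap,
with a time bound computable from the machine. Add a mask $M$ for $R$ and a new
start symbol $S$ with the rules
\[ S\to T_1 \quad\text{and}\quad S\to M-M. \]
The new nonterminals do not occur in the old rules, so the conclusion of
Proposition~\ref{prop_gen} still holds. If the machine does not halt, then
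$M^\alpha$ is empty, and the value is $\alpha$ as in
Proposition~\ref{prop_value}.

Suppose that it halts, and let $s_0$ be the level at which $R$ holds. Some
number is derivable from $M$, so $0$ is derivable from $S$ and the value is at
least $\alpha$. We claim that the derivations of $(S,0)$ of value at least
$\alpha$ have bounded height.

Since $0\notin T_1^\alpha$, such a derivation begins with $S\to M-M$, and both
children are near addresses of level $s_0$. Every node $(X,x)$ satisfies
$x\in X^*$. The proofs of Lemmas~\ref{lem_mask} and~\ref{lem_interval} show that
the rules introduced there preserve the level. They also bound the length of a
branch within one level: \eqref{eq_step} increases $j<N$, and below a mask a
branch follows a computation of its counter machine until it reaches a
generator. The rules for the generators of level $1$ give derivations of bounded
height.

So it suffices to show that \eqref{eq_close} lowers the level of all four terms.
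In the notation used there, we may assume that $x_1,x_2$ have level $s$ and that
$z$ is near a vector $g(k)$ of level $s+1$. Apply Lemma~\ref{lem_sep} to
$z-x'_1+x'_2=0$, and count the tracks on which a vector has non-zero coefficient
sum. For $g(k)$ this number is $1$, $2$ or greater than $w$. For an address on
$I_1$ it is $w\ge5$, and for a difference of two such addresses it is $0$.
Hence $z$ cannot be leading. So $x'_1$ and $x'_2$ are both leading, and their
level is at most $s$. This proves the claim.

There are thus only finitely many trees of rules underlying derivations of value
at least $\alpha$. For each of them, the labellings with root label $0$ and all
labels in $[-4,4)$ are described by linear equations and inequalities with
integer coefficients. The supremum of the least leaf label is therefore
rational. The value of the grammar is the largest of these finitely many
rationals. It is at least the irrational number $\alpha$, and so it is greater.
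\end{proof}

\section{Conclusions and Future Work}\label{sec_concl}

Theorem~\ref{thm_main} now follows. Write the given admissible number as
$n+\alpha$, with an integer $n\ge0$ and $\alpha\in(0,1)$. Then $\alpha$ is
admissible too. Propositions~\ref{prop_value} and~\ref{prop_halt} provide
grammars for $\alpha$, and Lemma~\ref{lem_clocks} turns them into two-clock
systems while adding $n$ to their values. The undecidability statements follow
from that of the halting problem.

Together with Theorem~\ref{thm_one}, this locates the border of exact model
checking for \Qmu{} on initialised linear hybrid systems between one and two
variables. Crossing it needs neither nested fixed points nor rates other than
$1$, and Player~1 never has to choose a delay. The construction can also be read
as a statement about parameter synthesis. Replacing the payoff by a guard
$y\ge c$ gives a two-clock reachability game, with instantaneous transitions and
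one real parameter $c$, which Player~0 wins exactly when $c$ is smaller than the
prescribed number, for example exactly when $c<\pi$.

We have not characterised the two-clock values completely. Among the irrational
numbers that are not Liouville numbers, they lie between those approximable in
time $2^{o(m)}$ and those approximable in time $2^{O(m)}$, and our construction
says nothing about Liouville numbers. It also relies on Player~1 choosing a
reset without letting time pass. This is part of the model of \cite{FK12}, but
in turn-based timed games without urgency it would be enforced by a third clock.
We do not know whether two clocks suffice there.

\end{document}
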